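# One More Example Than Leaves: An Exact Threshold for Domain Generalization with Parity Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Kalai, Ligett and Wu showed that decision trees on $n$ variables are efficiently learnable when the training data arrive in datasets, each drawn from a single leaf. Their learner uses on the order of $n/\epsilon$ examples per dataset. We determine how far this number can be lowered in a more general setting, where nodes test parities and each domain meets up to $k$ leaves. For every constant $k$, polynomial-time learning is possible with $k+1$ examples per domain, under any distribution. With $k$ examples per domain, no efficient learner beats random guessing, assuming that learning parity with noise (LPN) is hard at some inverse-polynomial noise rate. The tree structure is essential. For unions of affine subspaces, where the original algorithm still works, low-noise LPN implies that its $n/\epsilon$ examples per domain are nearly optimal.

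## 1 Introduction

Imagine a medical registry to which thousands of small clinics each contribute a handful of records. Each clinic serves only a few kinds of patient, so two records from one clinic are often of the same kind. No clinic has enough records to train a classifier, and the records do not say which patients are alike. Does it help to know which records arrived together? If so, how large must a handful be?

Garg, Kalai, Ligett and Wu (2020) introduced a model in which such grouping has computational value. No polynomial-time PAC learner is known for decision trees, but they gave an efficient learner for the case where each domain is one leaf. From $d$ datasets of $m$ examples, it learns a tree with $s$ leaves on $n$ variables to expected error $s/d+2n/m$. It reconstructs a leaf from a single dataset, so the datasets must be large.

We study the least $m$ for which efficient learning is possible, given polynomially many datasets. We allow nodes to test arbitrary parities, and we allow a domain to mix up to $k$ leaves with arbitrary weights.

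Our first result (Theorem 2) is that **$m=k+1$ suffices**, independently of the dimension, the size of the tree and the accuracy. Among $k+1$ examples from a domain, some two share a leaf. The learner does not know which two. It nevertheless turns this fact into polynomial identities whose degree stays bounded as it descends the tree.

Our second result (Theorem 6) is that **$m=k$ does not suffice**, even for weak learning, under LPN. This does not follow from hardness in the PAC model. For $k\ge2$, a constant fraction of datasets of size $k$ already contain two independent examples from one leaf, and the reduction must produce such datasets without knowing the tree. The two results together give a strict hierarchy: every additional example per domain makes new problems tractable.

Our third result (Theorem 8) concerns the argument of Garg et al. itself. That argument applies to any union of $s$ affine subspaces, whether or not they are the leaves of a tree. At this level of generality, **its $n/m$ error term is nearly optimal** among all efficient learners.

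Both lower bounds use parities, and neither is a claim about trees that test single coordinates.

## 2 Related Work

Learning from a meta-distribution over domains has been studied statistically by Blanchard, Lee and Scott (2011) and by Dwork, Hu and Shao (2025), among others. Exact thresholds on group size also arise for mixtures: Vandermeulen and Scott (2019) show that groups of $2r-1$ samples are necessary and sufficient to identify a general mixture of $r$ distributions. Our threshold is computational, and it does not depend on the total number of leaves or domains.

In the PAC model, Ehrenfeucht and Haussler (1989) learn ordinary decision trees in time $n^{O(\log s)}$. Vardi (2026) rules out polynomial time under subexponential LWE, which gives hardness at $m=k=1$ from a different assumption. Kushilevitz and Mansour (1993) learn parity decision trees using membership queries. We borrow the use of linear spans as one-sided hypotheses from Helmbold, Sloan and Warmuth (1990), and the covering loop from Rivest (1987).

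The closest techniques come from LPN with structured noise. Arora and Ge (2011) recover a single parity by linearization when the noise in a batch avoids certain patterns. Our algorithm builds on that idea, but handles a deep tree of parities under an arbitrary distribution, without recovering any of them. On the hardness side, Golowich, Moitra and Rohatgi (2024) treat small batches with weakly dependent noise. The view of LPN as a subspace hidden by uniform samples appears in Dodis, Kalai and Lovett (2009) and in Chen, De and Vijayaraghavan (2021). Our labels are noiseless, so the role of noise must be played by the lower levels of the tree.

## 3 Definitions

We write $[n]=\{1,\dots,n\}$ and identify $\mathcal X=\{0,1\}^n$ with $\mathbb F_2^n$. All polynomials and spans are over $\mathbb F_2$. A quantity is *negligible* if it is eventually smaller than every inverse polynomial.

### 3.1 Learning from small datasets

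Following Garg et al., let $\rho$ be a distribution over triples $(x,y,z)$ consisting of a point, a binary label and a domain. Let $D$ be the law of $x$, and let $D_z$ be its law given $z$. A *dataset of size $m$* is obtained by drawing $z$ and then drawing $m$ independent labeled examples conditioned on $z$. The domain is not revealed. The error of a classifier $f$ is $\Pr_\rho[f(x)\ne y]$.

**Definition 1.** An *efficient $m$-example learner* is a randomized polynomial-time algorithm that draws independent datasets of size $m$ and outputs a circuit $f:\mathcal X\to\{0,1\}$.

### 3.2 The hardness assumption

**Assumption $\mathrm{LPN}(\gamma)$.** Let $w\in\mathbb F_2^\lambda$ be uniform. Consider independent samples $(a,\langle a,w\rangle+e)$, where $a$ is uniform and $e=1$ with probability $\lambda^{-\gamma}$. No polynomial-time algorithm distinguishes polynomially many such samples from uniform strings with non-negligible advantage.

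Here $\gamma\in(0,1)$ is a constant, and smaller $\gamma$ gives a weaker assumption. The rate $\gamma=1/2$ is the one used for public-key encryption by Alekhnovich (2003). No polynomial-time attack is known for any $\gamma<1$.

## 4 Parity Decision Tree Multi-Dataset Model

In a *parity decision tree*, each internal node branches on $\langle w,x\rangle$ for some $w\in\mathbb F_2^n$, and each leaf has a label. We identify a node with the set of points that reach it.

**Assumption $\mathcal P_{PDT}(s,n,k)$.** There is a parity decision tree on $n$ variables with at most $s$ leaves such that:

- $y$ is the label that the tree gives to $x$;
- every $D_z$ is supported on at most $k$ leaves;
- $x$ and $z$ are independent given the leaf of $x$.

The third condition says that domains differ only in how they weight the leaves. Without it, domains could be point masses, and the problem would be ordinary PAC learning. We call $\rho$ *partitioned* if the leaf determines the domain, in which case the third condition is automatic. The model of Garg et al. is the partitioned case with $k=1$ and single-coordinate tests.

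Let $\phi(x)\in\mathbb F_2^N$ list all monomials of degree at most $k$, so $N\le(n+1)^k$. Put
$$\Phi(x_1,\dots,x_j)=\phi(x_1)\otimes\cdots\otimes\phi(x_j).$$
Any product $g_1(x_1)\cdots g_j(x_j)$ of polynomials of degree at most $k$ is a linear function of $\Phi(x_1,\dots,x_j)$.

For accuracy $\epsilon$, set $p_1=\epsilon/4$ and, for $j\in[k]$,
$$\pi_j=\frac{p_j}{(2s)^j},\qquad M_j=\left\lceil\frac{8ks\,(2N^2)^{j+1}}{\pi_j^2}\right\rceil,\qquad p_{j+1}=\frac1{8sM_j}.$$
The $\pi_j$ are decreasing. For $n,s\ge2$ we have $\log(1/p_{j+1})\le2\log(1/p_j)+O(k^2\log(ns))$, so these parameters and their reciprocals are at most $(ns/\epsilon)^{2^{O(k)}}$.

The following procedure, **Isolate**, shrinks a region until it meets few leaves. It uses no labels.

1. Input: a region $R\subseteq\mathcal X$, given by a membership test.
2. Choose a *schedule*: a uniform $k'\in[k]$ and independent uniform $t_1,\dots,t_{k'}\in\{0,\dots,s-1\}$.
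3. For each *stage* $j=1,\dots,k'$, let the *anchors* $a_1,\dots,a_j$ be the first $j$ points of a fresh dataset. Then perform the following *shrink* $t_j$ times:
   - Draw $M_j$ fresh datasets. Retain those whose first $j+1$ points all lie in $R$.
   - Let $W$ be the span of $\Phi(x_1,\dots,x_{j+1})$ over the retained datasets.
   - Replace $R$ by $\{x\in R:\Phi(a_1,\dots,a_j,x)\in W\}$.
4. Output $R$.

**Theorem 2.** *For every $k\ge1$, there is a learner for $\mathcal P_{PDT}(s,n,k)$ that uses datasets of size $k+1$ and, with probability at least $1-\delta$, outputs a classifier of error at most $\epsilon$. Its running time and number of datasets are $(ns/\epsilon)^{2^{O(k)}}\operatorname{polylog}(2/\delta)$, which is polynomial for every fixed $k$.*

The idea is that the label is a low-degree polynomial on any region that meets few leaves. We cover most of $D$ by such regions.

Call a set $F$ of nodes a *frontier* if none is an ancestor of another. For distinct $v,v'\in F$, the test at their lowest common ancestor gives an affine function that is $1$ on $v$ and $0$ on $v'$. Multiplying these over $v'$ gives a polynomial $g_v$ with
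$$\deg g_v\le|F|-1,\qquad g_v(x)=1_{x\in v}\quad\text{for all }x\in\textstyle\bigcup F.\tag{1}$$

*Proof.* We build a decision list. Let $R$ be the region it does not yet cover, initially $\mathcal X$. All estimates below use fresh examples and have additive accuracy $\epsilon\pi_k/100$. Repeat the following attempt until the estimate of $D(R)$ is at most $\epsilon/3$.

Run Isolate on $R$ to obtain $R'$. Draw $O(N/(\epsilon\pi_k))$ examples, one per dataset. By Gaussian elimination, find a polynomial $q$ of degree at most $k$ that matches the labels of those in $R'$, if there is one. Estimate $D(R')$ and $\Pr[x\in R',\,q(x)\ne y]$. If the first estimate is at least $3\pi_k/4$ and the second is at most $\epsilon\pi_k/8$, append the rule "on $R'$, predict $q$" and remove $R'$ from $R$.

Suppose all estimates are accurate. Each accepted rule covers mass at least $\pi_k/2$ and errs on mass at most $\epsilon\pi_k/4$. The regions are disjoint, so there are at most $2/\pi_k$ rules, with total error at most $\epsilon/2$. At termination, the uncovered mass is also at most $\epsilon/2$.

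Before termination, $D(R)\ge p_1$. By Lemma 3 below, with probability at least $\sigma$ the region $R'$ has mass at least $\pi_k$ and meets at most $k$ leaves. In that case (1) shows that the label on $R'$ is a polynomial of degree less than $k$. A union bound over the $2^N$ polynomials then shows that, with probability at least $1/2$, the fitted $q$ errs on mass at most $\epsilon\pi_k/10$. Such a rule is accepted. So $O(\log(2/\delta)/(\sigma\pi_k))$ attempts suffice except with probability $\delta/2$. Hoeffding's inequality makes all estimates accurate except with probability $\delta/2$.

Each shrink imposes linear conditions on $\phi(x)$. Hence $R'=R\cap\{x:\phi(x)\in V\}$ for a subspace $V$ that we can compute, and all membership tests take time within the stated bound. ∎

We now analyze Isolate.

**Lemma 3.** *If $D(R)\ge p_1$, then with probability at least $\sigma=3\pi_1\cdots\pi_k/(4ks^k)$, Isolate outputs a region of mass at least $\pi_k$ that meets at most $k$ leaves.*

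*Proof.* We first analyze a *guided* run, in which an observer who knows $\rho$ and the tree decides when to shrink, when to start a new stage and when to stop. Afterwards we compare it with the random schedule.

For a frontier $F$, let $\operatorname{spread}(R,F)$ be the probability that the first $|F|$ points of a dataset lie in $R$ and in distinct nodes of $F$. Stage $j$ begins with a frontier satisfying
$$|F|=j,\qquad R\subseteq\textstyle\bigcup F,\qquad\operatorname{spread}(R,F)\ge p_j.\tag{2}$$
For $j=1$, the frontier is the root.

*Choosing anchors.* By (2) and the pigeonhole principle, there are leaves $\ell_1,\dots,\ell_j$, below distinct nodes $v_1,\dots,v_j$ of $F$, such that
$$\Pr[x_i\in R\cap\ell_i\text{ for all }i\in[j]]\ge p_j/s^j.$$
Apply Lemma 4 below to $D$ conditioned on $R\cap\ell_i$, obtaining a *core* $C_i\subseteq R\cap\ell_i$. By the third condition of the model, $D_z(C_i)\ge D_z(R\cap\ell_i)/2$. So the function $\omega(z)=\prod_{i\le j}D_z(C_i)$ has $\mathbb E\,\omega\ge\pi_j$. Thus, with probability at least $\pi_j$, the anchors satisfy $a_i\in C_i$ for all $i$. Assume that they do.

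*The guide's choices.* During the stage, the cores stay fixed and we maintain
$$F=\{v_1,\dots,v_j\},\qquad v_i\text{ is at or above }\ell_i,\qquad \textstyle\bigcup_iC_i\subseteq R\subseteq\bigcup F.\tag{3}$$
If every $v_i$ is a leaf, the guide stops. The region then meets $j\le k$ leaves, and $D(R)\ge D(C_1)\ge\pi_j\ge\pi_k$, as required.

Otherwise the guide picks an internal node $v_i$. It moves $v_i$ down to the child leading to $\ell_i$, and calls the other child $u$. The frontier $F'=\{v_1,\dots,v_j,u\}$ covers $R$.

If $\operatorname{spread}(R,F')\ge p_{j+1}$, the guide starts stage $j+1$ with $F'$, and (2) holds. This cannot happen when $j=k$, because $k+1$ points from one domain never occupy $k+1$ disjoint nodes.

If $\operatorname{spread}(R,F')<p_{j+1}$, the guide orders a shrink. We show that, with probability at least $1-1/(4s)$, the shrink removes all of $u$ and keeps every core. This restores (3).

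*The shrink removes $u$.* Using (1) for $F'$, define
$$\Lambda(x_1,\dots,x_{j+1})=g_{v_1}(x_1)\cdots g_{v_j}(x_j)\,g_u(x_{j+1}).$$
Each factor has degree at most $j\le k$, so $\Lambda$ is linear in $\Phi$. A tuple of points of $R$ has $\Lambda=1$ only if its points lie in distinct nodes of $F'$. Except with probability $M_jp_{j+1}=1/(8s)$, no retained tuple is of this kind, and then $\Lambda$ vanishes on $W$. But $\Lambda(a_1,\dots,a_j,x)=1$ for every $x\in R\cap u$. All these points are therefore removed.

*The shrink keeps the cores.* Fix $i\in[j]$. Let $P=C_1\times\cdots\times C_j\times C_i$, and let $U$ be the span of $\Phi(P)$. Every dataset that begins with a tuple in $P$ is retained, by (3). Since $(a_1,\dots,a_j,x)\in P$ for all $x\in C_i$, it suffices to show that the sampled tuples in $P$ span $U$.

A dataset begins with a tuple in $P$ with probability
$$\mathbb E[\omega(z)D_z(C_i)]\ge\mathbb E\,\omega^2\ge\pi_j^2.$$
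Given this event, the third condition of the model makes the points independent, each distributed as $D$ conditioned on its core.

Suppose the tuples from $P$ seen so far span a proper subspace of $U$. Take a linear function that vanishes on this subspace but is nonzero at some tuple of $P$. Replace the points of that tuple by random points of the cores, one at a time. By Lemma 4, each replacement keeps the value nonzero with probability at least $1/(2N)$. So the next dataset enlarges the span with probability at least $\pi_j^2(2N)^{-(j+1)}$.

Since $\dim U\le N^{j+1}$, the expected number of datasets needed to span $U$ is at most $(2N^2)^{j+1}/\pi_j^2$. By Markov's inequality, $M_j$ datasets fail to do so with probability at most $1/(8ks)$. A union bound over $i$ gives $1/(8s)$.

*Removing the guide.* Each shrink or change of stage expands an internal node, and no node is expanded twice. So there are at most $s-1$ shrinks, and the guided run succeeds with probability at least
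$$\pi_1\cdots\pi_k\left(1-\tfrac1{4s}\right)^{s}\ge\tfrac34\pi_1\cdots\pi_k.$$
The guide's schedule is a function of the stream of datasets. The random schedule is independent of that stream, so it equals the guide's with probability at least $1/(ks^k)$. When it does, the two runs coincide. ∎

**Lemma 4.** *For every distribution $Q$ on $\mathcal X$, there is a subset $C$ of its support with $Q(C)\ge1/2$ and the following property. Every linear function of $\phi(x)$ that is not identically zero on $C$ is nonzero with probability at least $1/(2N)$ under $Q$ conditioned on $C$.*

*Proof.* Start with the support of $Q$. While the points of $C$ at which some linear function of $\phi$ is nonzero form a nonempty set of $Q$-mass less than $1/(2N)$, delete that set. Each deletion lowers the dimension of the span of $\phi(C)$. So there are at most $N$ deletions, of total mass at most $1/2$. ∎

## 5 Hardness with One Example Fewer

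We next show that the dataset size in Theorem 2 is optimal. The obstacle is purely computational. There are only $2^{O(sn)}$ trees, so an unbounded learner needs just one example from each of polynomially many datasets.

Our instances hide a message bit $e$ under a key $w\in\mathbb F_2^\lambda$ as $(a,\langle a,w\rangle+e)$, with $a$ fresh and uniform. Write $\mathrm{Enc}_w(E)$ for the bitwise encoding of a string $E$. Each message bit is a parity of its encoding, so an ordinary decision tree on the message is a parity decision tree on the encoding. The encoding is secure only for messages with enough randomness, in the following sense.

**Definition 5.** An efficiently samplable distribution of $(y,E_1,\dots,E_L)$, with $E_j\in\{0,1\}^B$, is *$\theta$-masked* if there is a polynomial-time sampler $S$ with the following property. For every $j$, the law of $(y,E_1,\dots,E_j)$ changes negligibly if $E_j$ is instead drawn uniformly with probability $\theta$, and from $S(y,E_1,\dots,E_{j-1})$ otherwise.

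Lemma 7 below shows that masked messages have pseudorandom encodings.

**Theorem 6.** *Assume $\mathrm{LPN}(\gamma)$ for some $\gamma\in(0,1)$, and fix $k\ge1$. There is $s=n^{o(1)}$ such that, for every efficient $k$-example learner and all large $n$, some partitioned $\rho\in\mathcal P_{PDT}(s,n,k)$ forces expected error at least $1/2-n^{-\omega(1)}$.*

The tree has several levels. At each level, most remaining domains announce their identity, while a few pass to the next level. Those that pass supply the noise that hides the level. The last level has no such protection, but it is reached with negligible probability.

*Proof.* Let $c=\lceil\log^2\lambda\rceil$, $L=\lceil\sqrt{\log\lambda}\,\rceil$ and $\alpha=\lambda^{-\gamma/2}$.

*The domains.* A domain is a tuple $z=(y,J,r_1,\dots,r_k)$ with independent entries:

- $y$ is a uniform bit;
- $J\in[L]$ satisfies $\Pr[J>j\mid J\ge j]=\alpha$ for $j<L$;
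- the *routes* $r_1,\dots,r_k$ are uniform in $[c]^L$.

Encode $z$ injectively as a string $\operatorname{tag}(z)$ of $b=O(kL\log c)$ bits whose first bit is $y$.

*The examples.* A message consists of $L$ blocks of $c+b$ bits. The first $c$ bits of a block are its *header*. To draw an example from $z$, choose an index $i\in[k]$ uniformly and generate the blocks independently:

- for $j<J$, block $j$ is uniform among strings whose first $1$ is at position $r_i[j]$;
- block $J$ is $(0^c,\operatorname{tag}(z))$;
- later blocks are uniform.

The label is $y$. The point $x$ is obtained by encoding block $j$ under a key $w_j$, where $w_1,\dots,w_L$ are uniform, independent and shared by all examples. This uses $L(c+b)(\lambda+1)=\lambda^{1+o(1)}$ bits. Given $n$, we take the largest $\lambda$ that fits and pad with zeros, which we ignore from now on.

*The tree.* At level $j$, read the header of block $j$ one bit at a time, and pass to level $j+1$ at the first $1$. If the header is zero, read the whole tag and output its first bit. If all $L$ levels are passed, output $0$. This tree has at most $Lc^{L-1}2^b+c^L=\lambda^{o(1)}$ leaves and labels every example correctly. A domain meets at most one leaf per route, and the leaf determines the domain. So $\rho$ is a partitioned member of $\mathcal P_{PDT}(s,n,k)$.

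*A dataset is masked.* Consider a dataset of size $k$, generated with indices $i_1,\dots,i_k$. Let $E_j$ consist of its $k$ blocks at level $j$, so $B=k(c+b)$. We claim that $(y,E_1,\dots,E_L)$ is $\theta$-masked for
$$\theta=\alpha e^{-k}c^{-kL}=\lambda^{-\gamma/2-o(1)}.$$

Fix $j$ and condition on the past $(y,E_1,\dots,E_{j-1})$. The past reveals whether $J<j$. If so, $E_j$ is uniform, and $S$ outputs a uniform string. The case $J=j=L$ has negligible probability $\alpha^{L-1}$. So suppose that $J\ge j$ and $j<L$.

Let $I$ be the event that $i_1,\dots,i_k$ are distinct. Its prior probability is $k!/k^k\ge e^{-k}$. This is the step that fails for datasets of size $k+1$. The past depends on the indices and routes only through the $k(j-1)$ positions of its first $1$s. Given $I$, these positions are independent and uniform in $[c]$. Bayes' rule gives
$$\Pr[I\mid\text{past}]\ge e^{-k}c^{-k(j-1)}.$$

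Given $I$ and the past, we have $J>j$ with probability $\alpha$. In that case the $k$ blocks of $E_j$ are independent. Each equals any given string whose first $1$ is at position $t\in[c]$ with probability $c^{-1}2^{t-(c+b)}\ge(2/c)2^{-(c+b)}$. Hence every $E$ whose $k$ headers are nonzero satisfies
$$\Pr[E_j=E\mid\text{past}]\ge\alpha e^{-k}c^{-k(j-1)}(2/c)^k\,2^{-B}\ge2\theta\,2^{-B}.$$

Let $U'$ be the uniform distribution on such strings $E$. It is within $k2^{-c}$ of uniform, which is negligible. By the last display, the conditional law of $E_j$ equals $\theta U'+(1-\theta)\nu$ for some distribution $\nu$.

It remains to sample $\nu$. Group the possible values of $E_j$ by their $k$ first-$1$ positions or, if the headers are zero, by their tag. There are at most $c^k+2^b$ groups. Both $U'$ and the conditional law are constant on each group, so $\nu$ is too. The group probabilities can be computed by enumerating the $\lambda^{o(1)}$ values of $(z,i_1,\dots,i_k)$. This gives a polynomial-time sampler with negligible error and proves the claim.

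*The learner fails.* For large $\lambda$ we have $\theta\ge2B\lambda^{-\gamma}$. By Lemma 7, the datasets are indistinguishable from datasets of uniform points carrying a common, independent random label. Run the learner and test its output on the first example of one more dataset. With uniform points, it errs with probability exactly $1/2$. So its true expected error, averaged over the keys, is negligibly close to $1/2$. Some choice of keys attains at least the average. ∎

**Lemma 7.** *Assume $\mathrm{LPN}(\gamma)$. Let $L$ and $B$ be polynomially bounded in $\lambda$, and let $(y,E_1,\dots,E_L)$ be $\theta$-masked for an efficiently computable $\theta\ge2B\lambda^{-\gamma}$. Choose independent uniform keys $w_1,\dots,w_L$ once. Then polynomially many independent draws of*
$$\bigl(y,\mathrm{Enc}_{w_1}(E_1),\dots,\mathrm{Enc}_{w_L}(E_L)\bigr)$$
*are computationally indistinguishable from draws of $y$ followed by independent uniform bits.*

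We prove this lemma in Appendix A.

## 6 Unions of Subspaces

Finally, we keep the shape of the leaves but drop the tree.

**Assumption $\mathcal P_{\cup}(s,n)$.** There are affine subspaces $V_1,\dots,V_s\subseteq\mathbb F_2^n$ such that $y=1$ exactly when $x\in\bigcup_jV_j$. There are $s+1$ domains. Domain $j\in[s]$ is supported on $V_j$, and domain $0$ is supported on the negative points.

The algorithm of Garg et al. applies with affine hulls in place of conjunctions: predict $1$ on the union of the affine hulls of the positive datasets. Their analysis also carries over. There are no false positives, and the unseen positive domains have expected mass at most $s/d$. Among any $m+1$ points, at most $n+1$ lie outside the affine hull of the others. By symmetry, the expected error is at most
$$\frac sd+\frac{n+1}{m+1}.\tag{4}$$
Unlike in Theorem 2, the second term cannot be removed by drawing more datasets.

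**Theorem 8.** *Assume $\mathrm{LPN}(\gamma)$, and let $0<\beta<\gamma$. Let $m=m(n)$ be polynomially bounded and efficiently computable. There is $s=O(\log^2n)$ such that, for every efficient $m$-example learner and all large $n$, some $\rho\in\mathcal P_\cup(s,n)$ forces expected error greater than $\min\{1/4,\,n^\beta/m\}$.*

In particular, if $\mathrm{LPN}(\gamma)$ holds for all $\gamma<1$, then the exponents of both $n$ and $m$ in (4) are optimal.

*Proof.* Put $\epsilon=\min\{1/4,n^\beta/m\}$ and $s=L=c=\lceil\log^2\lambda\rceil$. A message has $L$ blocks of $c$ bits, and block $j$ is encoded under an independent uniform key $w_j$. As before, $n=\lambda^{1+o(1)}$. Let $V_j$ be the linear subspace of points whose $j$th block decodes to $0^c$.

Domain $0$ has probability $1/2$ and is uniform on the complement of $\bigcup_jV_j$. It is within $L2^{-c}$ of uniform. Otherwise the domain is $J\in[L]$, where $\Pr[J>j\mid J\ge j]=1/2$ for $j<L$. A point of domain $J$ is uniform in $V_J$ with probability $4\epsilon$, in which case we call it *informative*. Otherwise it is the zero vector, which lies in every $V_j$.

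A positive dataset has $4\epsilon m\le4n^\beta$ informative points in expectation. By a Chernoff bound, it has at most $m'=\lceil8n^\beta\rceil$ except with negligible probability. It can therefore be generated from a batch of $m'$ independent uniform points of $V_J$.

Let $E_j$ consist of the level-$j$ blocks of such a batch, so $B=m'c$. Then $E_J=0$, and the other $E_j$ are uniform. This distribution is $1/2$-masked: the sampler outputs a uniform string if some earlier $E_j$ is zero, and outputs zero otherwise. The only discrepancies occur when $J=L$ or when a uniform $E_j$ happens to be zero, and both events are negligible. Also $2B\lambda^{-\gamma}=\lambda^{\beta-\gamma+o(1)}\le1/2$ for large $\lambda$.

By Lemma 7, we may replace all informative points by uniform points without changing the learner's expected error more than negligibly. The same holds for the negative points. Both replacements include the test point, which we take from one extra dataset.

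After the replacement, the test example is a uniform point with label $1$ with probability $2\epsilon$. It is a uniform point with label $0$ with probability $1/2\ge2\epsilon$. Every classifier then has error at least $2\epsilon$. So the true expected error, averaged over the keys, is at least $2\epsilon-n^{-\omega(1)}$. This exceeds $\epsilon$ because $\epsilon\ge1/\operatorname{poly}(n)$. ∎

## 7 Conclusions and Open Directions

Under LPN, a parity decision tree becomes efficiently learnable exactly when a dataset is large enough to force two examples into one leaf. For general unions of subspaces, datasets must be almost large enough to learn each subspace separately.

Three questions remain. Can the exponent $2^{O(k)}$ in Theorem 2 be made polynomial in $k$? Does Theorem 6 hold under LPN with a constant noise rate? And how many examples per domain are needed for trees whose nodes test real halfspaces?

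## Appendix A: Proving that masked messages are hidden

*Proof of Lemma 7.* Let $\eta=\lambda^{-\gamma}$.

We first turn independent noise into noise that affects a whole batch or none of it. Arrange $B$ LPN samples as $(A,Aw+e)$, and multiply on the left by a uniformly random invertible $B\times B$ matrix $G$. For each fixed $G$ and $e$, the matrix $GA$ is uniform, so it is independent of $Ge$. The vector $Ge$ is zero with probability $(1-\eta)^B$, and is otherwise uniform among nonzero vectors. Equivalently, $Ge$ is uniform on $\mathbb F_2^B$ with probability
$$\theta_0=\frac{1-(1-\eta)^B}{1-2^{-B}}\le2B\eta\le\theta,$$
and is zero otherwise. If the original samples are uniform, they remain uniform after multiplication by $G$.

Let $S'$ output a uniform string with probability $(\theta-\theta_0)/(1-\theta_0)$, and run $S$ otherwise. Adding an independent vector to a uniform vector leaves it uniform. So $Ge+S'(y,E_1,\dots,E_{j-1})$ is uniform with probability $\theta$, and is distributed as $S(y,E_1,\dots,E_{j-1})$ otherwise. By Definition 5, it can stand in for $E_j$ with negligible error.

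Let $H_j$ be the experiment in which levels $1,\dots,j$ of every draw are encoded correctly and the later levels are uniform bits. We must show that $H_L$ and $H_0$ are indistinguishable.

Given challenge samples and an index $j$, the reduction chooses $w_1,\dots,w_{j-1}$ itself. For each draw, it does the following.

1. Sample $(y,E_1,\dots,E_{j-1})$ and encode these levels.
2. Take $B$ fresh challenge samples $(A,v)$ and a fresh $G$. Output $\bigl(GA,\ Gv+S'(y,E_1,\dots,E_{j-1})\bigr)$ as level $j$.
3. Fill the later levels with uniform bits.

If the challenge is LPN, the result is negligibly close to $H_j$, with the LPN secret as $w_j$. If the challenge is uniform, the result is $H_{j-1}$. Choosing $j\in[L]$ uniformly therefore turns advantage $\Delta$ between $H_L$ and $H_0$ into advantage $\Delta/L-\lambda^{-\omega(1)}$ against LPN. Hence $\Delta$ is negligible. ∎
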